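# Optimal Device Sampling and Offloading for Federated Learning: An Empty-Ball Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative federated learning (FedL), a server samples a few devices for training, and other devices offload data to them over device-to-device (D2D) links. Existing methods make these decisions with heuristics or upper bounds, so their distance from the best decision is unknown. We determine the best worst-case error, up to an absolute constant, for every network and every placement of data, when the loss is smooth and convex and datasets are compared through centroids. The answer is given by a convex program, whose solution samples devices that touch an empty ball containing the network's centroid. Without offloading, these devices are vertices of a Delaunay cell. Our main result is a single loss on which no policy does better by more than a constant, even if it knows the loss and resamples any number of devices in every round. We also give a greedy sampler whose approximation ratio has the optimal order unless P = NP. In random networks, optimal sampling beats full participation by an unbounded factor, and we find the link probability at which offloading removes the remaining heterogeneity error.

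## I. Introduction

Federated learning (FedL) trains a model across edge devices, which take several gradient steps on their own data before a server averages the results [1]. In large networks, only a few devices can take part. The others can still contribute by offloading data to trusted neighbors over device-to-device (D2D) links.

Wang et al. [2], [3] formulated the joint choice of sampled devices and offloaded data. In [3], the server compares datasets through their centroids and optimizes offloading with a surrogate derived from a convergence bound. A graph convolutional network then picks devices, searching among those unlike the ones already picked. In some of the experiments, a handful of devices matches or beats training on the whole network.

Motivated by this, we ask: *given the centroids and the links, what is the smallest error that any sampling and offloading policy can guarantee, and which devices attain it?* We answer both parts up to an absolute constant. After offloading, the sampled devices should surround the network's centroid as tightly as possible.

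### A. Related Work

**Device sampling.** Selection rules have been based on local losses [4], gradient diversity [5], and update norms [6]. FedDisco [7] gives more weight to devices close to the global label distribution. Chen et al. [8] derive, from a one-round upper bound, a bias-plus-dispersion program of the same shape as ours. To our knowledge, no earlier work proves a matching lower bound over all selection policies on a given network, with or without offloading.

**Convergence of local training.** Upper and lower bounds under full participation appear in [9]–[12]. The lower bounds choose the worst data for a given heterogeneity level, whereas ours takes the data as given and defeats every policy at once. We use the observation in [10] that varying curvature turns the spread of local models into bias. For full participation, our upper bound recovers the noiseless rates of [9] and [12].

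**Delaunay geometry.** Without offloading, our program coincides with the penalized synthetic control problem of Abadie and L'Hour [13]. Its Delaunay structure is known [13]–[15], and Proposition 1 is a routine extension to convex sets. Our contribution is that this program governs the error of FedL. Our greedy rule adapts Maurey's argument [16] and herding [17].

### B. Motivating Toy Example

Five vehicles hold equally many scalar datapoints, with centroids $-6,-1,1,2,4$. They train a model $(a,y)$, $y>0$, with the convex loss
$$f(a,y;x)=\frac{a^2}{2y}+\frac{(y-1)^2}{2}-xa .$$
The network's centroid is $0$, so the optimum is $(0,1)$. Starting there, let vehicles with centroids $\nu_i$ take two gradient steps of size $\eta$. Averaging their models with weights $\alpha_i$ gives
$$\Big((2\eta-\eta^2)\textstyle\sum_i\alpha_i\nu_i,\ \ 1+\frac{\eta^3}{2}\sum_i\alpha_i\nu_i^2\Big).$$

The first sum can be cancelled by choosing the weights. The second sum is then $11.6$ for all five vehicles with equal weights, $24$ for the most dissimilar pair $\{-6,4\}$, and $1$ for the pair $\{-1,1\}$. However, if the vehicle at $-6$ can offload to the one at $4$, the latter can form a mixture with centroid $0$, and both sums vanish. The worst unbiased pair to sample is thus an ideal pair to link.

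### C. Outline and Summary of Contributions

- We formulate joint sampling and offloading as a minimax problem on a fixed network (Sec. II).
- We determine its value up to an absolute constant, and show that one decision made before training attains it (Sec. III).
- We describe this decision geometrically, and give a greedy sampler with matching limits on its device budget and approximation ratio (Sec. IV).
- We evaluate the optimum on Erdős–Rényi networks (Sec. V).

## II. System and Optimization Model

### A. Edge Device Model

The data of $N$ devices is divided into clusters, which may be single datapoints. Cluster $j$ holds a share $\pi_j$ of all data. Its centroid $\mu_j\in\mathbb R^M$ is the mean of its feature vectors. We translate the features so that $\sum_j\pi_j\mu_j=0$. A *mixture* $\phi$ is a probability vector over clusters, and its centroid is $\nu(\phi)=\sum_j\phi_j\mu_j$.

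### B. Network Topology and Offloading Model

Device $i$ has a compact convex set $\mathcal P_i$ of mixtures that it can hold after offloading. Trust, link capacities, and processing limits are linear constraints on the amounts of data held. Normalizing these amounts preserves convexity, so all three are covered. A device that cannot train has $\mathcal P_i=\emptyset$.

The *reachable centroids* are $\mathcal M_i=\nu(\mathcal P_i)$ and $\mathcal M=\bigcup_i\mathcal M_i\ne\emptyset$. Let $\nu_{\max}=\max_{\nu\in\mathcal M}\|\nu\|$.

### C. Distributed Machine Learning Model

Cluster $j$ has loss $F_j:\mathbb R^p\to\mathbb R$, and a mixture has loss $F_\phi=\sum_j\phi_jF_j$. The global loss is $F=F_\pi$, with minimizer $w^*$.

A *plan* consists of a sampled set $\mathcal S$, mixtures $\phi_i\in\mathcal P_i$ for $i\in\mathcal S$, and weights $\alpha_i>0$ summing to one. Training lasts $K$ rounds. In round $k$, each sampled device starts from $w_{k-1}$ and takes $\tau$ gradient steps of size $\eta$ on $F_{\phi_i}$. The new global model $w_k$ is the $\alpha$-weighted average of the results. Let $T=K\tau$.

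### D. Joint Sampling and Offloading Optimization

A *policy* chooses a plan for each round. It may be random, and may depend on the loss and on all earlier models. A *static* plan is used in every round. The error of a policy is
$$\mathrm{Err}=\frac1K\sum_{k=1}^K\mathbb E\big[F(w_k)-F(w^*)\big],$$
and our problem is
$$(\boldsymbol{\mathcal P}):\qquad \mathcal E^*=\inf_{\text{policies}}\ \sup_{\text{admissible losses}}\mathrm{Err}.$$
Admissible losses, in any dimension $p$, are defined in Assumption 1 below.

**Relation to [3].** We treat resources as constraints, keep the global loss fixed, and change mixtures only between rounds. We also allow free weights, let sampled devices send data, and budget transmissions per link. These last three freedoms only strengthen the lower bound. When $\beta\eta\tau\ge1$, with $\beta$ the smoothness constant below, Theorem 1 also gives an order-optimal policy with one active device per round, which needs none of them within a round.

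## III. Characterizing the Optimal Error

### A. Definitions and Assumptions

**Assumption 1 (Admissible losses).** Each $F_j$ is convex and $\beta$-smooth, and $\|w_0-w^*\|\le B$ for a given $B>0$. For all mixtures $\phi,\phi'$ and all $w$,
$$\|\nabla F_\phi(w)-\nabla F_{\phi'}(w)\|\le\|\nu(\phi)-\nu(\phi')\|. \tag{1}$$

Condition (1) says that centroids are a valid measure of similarity. It holds for losses of the form $A(w)-\langle w,x\rangle$, where $x$ is the feature vector. It also holds under label skew with $C$ classes and $L$-Lipschitz class losses, if the feature is the one-hot label scaled by $L\sqrt C$.

We write
$$h=\eta\tau,\qquad H=\eta T,\qquad \kappa=\min\{1,\beta h\},\qquad \rho=K/\kappa .$$

**Assumption 2 (Step size).** We have $\tau\ge2$ and $1/(\beta T)\le\eta\le1/\beta$. Moreover, $\kappa=1$ or $h\nu_{\max}\le B$.

For example, the standard step $\eta=1/\beta$ qualifies and gives $\rho=K$.

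**Definition 1 (Value of a plan).** A plan with centroids $\nu_i=\nu(\phi_i)$ has bias $\zeta=\sum_i\alpha_i\nu_i$ and value
$$J=\|\zeta\|^2+\frac1\rho\sum_i\alpha_i\|\nu_i\|^2. \tag{2}$$
The minimum value over all plans is $J^*$, and a plan attaining it is *optimal*.

The minimum exists by compactness. Finding it is a convex program in the variables $(\alpha_i,\alpha_i\nu_i)$.

If a device is listed with several mixtures, we can *merge* them into their weighted mean. This preserves feasibility and $\zeta$, and does not increase $J$. Hence shifting weight from an optimal plan to any $\nu\in\mathcal M$ cannot lower its value. Differentiating in the shifted weight shows that the bias $\zeta^*$ of an optimal plan satisfies
$$\frac{\|\nu\|^2}{\rho}+2\langle\zeta^*,\nu\rangle\ \ge\ J^*+\|\zeta^*\|^2\qquad\text{for all }\nu\in\mathcal M. \tag{3}$$

### B. Upper Bound on Convergence

**Theorem 1 (Upper bound for a static plan).** If $\eta\le1/\beta$, then on every admissible loss a static plan of value $J$ has
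$$\mathrm{Err}\le B^2/H+24HJ .$$
If $\kappa=1$, the same bound holds when each round activates just one device of the plan, drawn independently with probabilities $\alpha_i$.

*Proof.* See Appendix A. ∎

### C. Lower Bound for All Policies

**Theorem 2 (Lower bound on every network).** Suppose Assumption 2 holds, and let $c_0=10^{-7}$.

(a) There is one admissible loss on $\mathbb R^{M+2}$ on which every sequence of plans has
$$\mathrm{Err}\ge c_0\,(B^2/H+HJ^*).$$

(b) If $h\nu_{\max}\le B$, then for every static plan of value $J$ there is an admissible loss on which $\mathrm{Err}\ge c_0(B^2/H+HJ)$.

*Proof.* See Appendix B. ∎

The proof turns inequality (3) into a loss. A curved term produces $\|\nu\|^2/\rho$, as in the toy example, and a linear term produces $2\langle\zeta^*,\nu\rangle$. Every device then pushes one coordinate of the model in the same wrong direction, whatever data it has received. No selection or averaging can cancel this.

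**Corollary 1 (Value of $\boldsymbol{\mathcal P}$).** Under Assumption 2,
$$\mathcal E^*=\Theta\!\left(\frac{B^2}{\eta T}+\eta T\,J^*\right)$$
with absolute constants, and an optimal static plan attains this order.

Thus, in the worst case, observing losses or gradients and resampling devices gains only a constant factor over one decision based on centroids.

Theorem 2 also sharpens the known lower bound for full participation. Take two devices with centroids $\pm\sigma$ and no links, so that $HJ^*=\kappa h\sigma^2$. If $\sigma\le\beta B/\sqrt K$, every $\eta\in[1/(\beta T),1/\beta]$ has error $\Omega(\sigma B/\sqrt K)$. For $\kappa=1$ this follows from the AM–GM inequality, and otherwise from $B^2/H\ge\beta B^2/K$. It matches the heterogeneity term in the upper bound of [12], whose lower bound has only $\sigma^2/\beta$ in this range.

## IV. Empty-Ball Device Sampling with D2D Offloading

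### A. Geometry of the Optimal Plan

**Proposition 1 (Empty-ball condition).** A plan is optimal if and only if each of its centroids is a nearest point of $\mathcal M$ to $-\rho\zeta$. Moreover,
$$\rho J^*=\max_{c\in\mathbb R^M}\Big\{\operatorname{dist}(c,\mathcal M)^2-(1+1/\rho)\|c\|^2\Big\}, \tag{4}$$
with the maximum attained at $c=-\rho\zeta^*$. Some optimal plan uses at most $M+1$ devices.

*Proof.* See Appendix C. ∎

The sampled centroids therefore lie on the boundary of a ball with no reachable centroid in its interior. By (4), this ball contains the network's centroid. Without links, $\mathcal M$ is finite, and the sampled centroids are vertices of one of its Delaunay cells.

The role of dissimilarity follows from the identity
$$\sum_i\alpha_i\|\nu_i\|^2=\|\zeta\|^2+\frac12\sum_{i,l}\alpha_i\alpha_l\|\nu_i-\nu_l\|^2 .$$
Among plans with the same bias, the one whose devices are *most similar* has the smallest value. If all reachable centroids have the same norm, the left side is fixed, and minimizing $J$ amounts to maximizing dissimilarity. This special case supports the preference used in [3].

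### B. Sampling Under a Device Budget

The following rule needs only projections onto the sets $\mathcal M_i$. Each device can compute its own from the centroids in its neighborhood.

> **Algorithm 1: Empty-ball sampling with budget $S$**
>
> 1. Set $\Sigma_0=0$.
> 2. For $s=1,\dots,S$:
>    - The server broadcasts $c_s=-\frac{\rho}{\rho+S}\Sigma_{s-1}$.
>    - Each device that can train reports its reachable centroid nearest to $c_s$.
>    - The server selects the nearest report $\nu^{(s)}$ and sets $\Sigma_s=\Sigma_{s-1}+\nu^{(s)}$.
> 3. Give each selection weight $1/S$, and merge repeated devices.

**Theorem 3 (Guarantee for Algorithm 1).** The output has at most $S$ devices and value $J\le(4+2\rho/S)J^*$.

*Proof.* See Appendix D. ∎

Together with Proposition 1, this shows that $\min\{M+1,\lceil\rho\rceil\}$ fixed devices attain the order of $\mathcal E^*$ on every network.

### C. Limits of Smaller Budgets

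**Theorem 4 (The factor $\rho/S$ is necessary).**

(a) For all $S$ and $\rho$, there is a network on which every plan with at most $S$ devices has $J\ge(1+\rho/(2S))J^*>0$.

(b) On inputs with $\rho\ge5S$, it is NP-hard to find a plan with at most $S$ devices whose value is within a factor $\rho/(5S)$ of the best such plan.

For $\kappa=1$ and $B=h\nu_{\max}$, both statements also hold for the worst-case error of static plans, up to absolute constants.

*Proof.* See Appendix E. ∎

## V. Analytical Evaluation

### A. Setup

We consider Erdős–Rényi networks, the topology simulated in [3]. Fix $M\ge3$. Each device holds one cluster, and all clusters have equal size. The raw centroids $X_1,\dots,X_N$ are i.i.d. with mean zero. Their density is bounded, has bounded support, and is bounded away from zero near the origin. Let $\bar X$ be their average.

Each link is present with probability $d/N$, independently of everything else. A device can form any mixture of its own and its neighbors' data, so
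$$\mathcal M_i=\operatorname{conv}\{X_l-\bar X:\ l=i\text{ or }l\text{ is adjacent to }i\}.$$

### B. Results and Discussion

**Theorem 5 (Threshold for useful offloading).** Let $N\to\infty$.

(a) If $dN^{1/M}\to0$, then $\rho J^*$ has order $N^{-2/M}$ in probability, uniformly in $\rho$. This order is attained by $M+1$ devices without offloading.

(b) If $dN^{1/M}\to\infty$, then $J^*=0$ with probability tending to one. This is attained by one device using $M$ links.

*Proof.* See Appendix F. ∎

Full participation without offloading has $\rho J\to\mathbb E\|X_1\|^2$. Suppose $h\nu_{\max}\le B$ and $K$ is large enough that $B^2/H$ is negligible. Since $HJ=\kappa h\,\rho J$, Theorems 1 and 2 give the following worst-case errors.

| Scheme | Devices | Order of error |
|---|---|---|
| All devices, no offloading | $N$ | $\kappa h$ |
| Best policy, $d\ll N^{-1/M}$ | $M+1$ | $\kappa h\,N^{-2/M}$ |
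| Best policy, $d\gg N^{-1/M}$ | $1$ | only $B^2/H$ remains |

Sampling alone thus improves on full participation by a factor of order $N^{2/M}$. The threshold for offloading occurs while almost every device is still isolated.

## VI. Conclusion and Future Work

We determined the minimax error of joint sampling and offloading on every network, up to an absolute constant. One static plan, described by an empty ball, attains it. A greedy rule approximates that plan with the best possible dependence on the device budget.

Our results are worst-case statements for convex losses and exact gradients. The constants are not optimized, and we ran no experiments. Future work may consider nonconvex losses, stochastic gradients, and mixtures that keep changing within rounds.

## Appendix A: Proof of Theorem 1

We use two standard facts about a convex $\beta$-smooth function $\Phi$. A gradient step with $\eta\le1/\beta$ is nonexpansive and does not increase $\Phi$. Also, for all $q$ and $v$,
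$$\Phi(v)-\Phi(w^*)\le\langle\nabla\Phi(q),v-w^*\rangle+\tfrac\beta2\|v-q\|^2. \tag{5}$$

Let $G=\sum_i\alpha_iF_{\phi_i}$, $e_i=F_{\phi_i}-G$, and $\delta_i=\|\nu_i-\zeta\|$. Put $\delta^2=\sum_i\alpha_i\delta_i^2\le\sum_i\alpha_i\|\nu_i\|^2$. By (1), $e_i$ is $\delta_i$-Lipschitz and $F-G$ is $\|\zeta\|$-Lipschitz.

Consider a round from $w$ to $w^+$, with local iterates $w_i(t)$. Let $v(t)$ be gradient descent on $G$ started at $w$. Nonexpansiveness gives
$$\|w_i(t)-v(t)\|\le h\delta_i\quad(t\le\tau),\qquad \|w^+-v(\tau)\|\le h\delta. \tag{6}$$
We claim that
$$G(w^+)-G(w^*)\le\frac{\|w-w^*\|^2-\|w^+-w^*\|^2}{2h}+12\kappa h\delta^2. \tag{7}$$

*Case $\beta h\ge1/4$.* Apply (5) to $F_{\phi_i}$ with $q=w_i(t)$ and $v=w_i(t+1)$, and sum over $t<\tau$. Since the local loss is nonincreasing,
$$F_{\phi_i}(w_i(\tau))-F_{\phi_i}(w^*)\le\frac{\|w-w^*\|^2-\|w_i(\tau)-w^*\|^2}{2h}.$$
Because $\sum_i\alpha_ie_i(v(\tau))=0$, (6) gives $\sum_i\alpha_ie_i(w_i(\tau))\ge-h\delta^2$. Therefore
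$$\sum_i\alpha_i\Big[G(w_i(\tau))-G(w^*)+\frac{\|w_i(\tau)-w^*\|^2}{2h}\Big]\le\frac{\|w-w^*\|^2}{2h}+h\delta^2. \tag{8}$$
Jensen's inequality and $4\kappa\ge1$ give (7).

*Case $\beta h<1/4$.* Let $\Delta=\|w^+-w\|$. Apply (5) to $F_{\phi_i}$ with $q=w_i(t)$ and $v=w^+$, and average over $i$ and $t<\tau$ with weights $\alpha_i/\tau$. This gives
$$G(w^+)-G(w^*)\le\frac{\|w-w^*\|^2-\|w^+-w^*\|^2-\Delta^2}{2h}+\frac\beta2D^2,$$
where $D^2$ is the same average of $\|w^+-w_i(t)\|^2$.

Let $\ell=h\|\nabla G(w)\|$. The step lengths of $v$ are nonincreasing, so any two of $v(0),\dots,v(\tau)$ are within distance $\ell$. Smoothness then gives $\|v(\tau)-w+h\nabla G(w)\|\le\ell/4$, so $\ell\le\frac43(\Delta+h\delta)$. By (6),
$$D\le\ell+2h\delta\le\tfrac43\Delta+\tfrac{10}3h\delta .$$
Thus $\frac\beta2D^2\le\frac{16}9\beta\Delta^2+\frac{100}9\beta h^2\delta^2\le\frac{\Delta^2}{2h}+12\kappa h\delta^2$, which proves (7).

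*Summing over rounds.* Let $r_k=\|w_k-w^*\|$, $R=\max_{1\le k\le K}r_k$, and $A=B^2+24H\kappa h\delta^2$. By (7) and the Lipschitz bound on $F-G$,
$$r_k^2+2h\sum_{l=1}^k\big(F(w_l)-F(w^*)\big)\le A+2H\|\zeta\|R\qquad(k\le K).$$
The sum is nonnegative, so $R\le\sqrt A+2H\|\zeta\|$. Taking $k=K$ yields $2H\,\mathrm{Err}\le2A+5H^2\|\zeta\|^2$. Since $\kappa h=H/\rho$, the bound follows.

With one random device per round, (8) gives (7) in conditional expectation. The last paragraph then applies in expectation, with $r_k^2=\mathbb E\|w_k-w^*\|^2$. ∎

## Appendix B: Proof of Theorem 2

Let $\zeta$ and $J$ belong to an optimal plan in part (a), and to the given plan in part (b). Set
$$Y=\tfrac12\max\{B,H\sqrt J\},\quad \gamma=\frac{H}{800Y},\quad u=2\gamma\zeta,\quad \lambda=\frac{\gamma J}{2},\quad b=\frac{\kappa}{2h}.$$
Since $\gamma\sqrt J\le1/400$ and $\|\zeta\|\le\sqrt J$,
$$\|u\|\le1/200,\qquad \lambda\le\sqrt J/800,\qquad H\lambda\le Y/400. \tag{9}$$

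**Step 1: The loss.** Let $\varphi(r)=\sqrt{Y^2+r^2}-Y$ for $r\ge0$. This function is convex and increasing, and $\varphi(r)\ge0.4\min\{r^2/Y,r\}$. Define
$$\mathcal C=\{(g,-s)\in\mathbb R^M\times\mathbb R:\ s\ge\varphi(\|g\|)\},\qquad \Psi(v)=\max_{c\in\mathcal C}\big\{\langle c,v\rangle-\tfrac12\|c\|^2\big\}.$$
The set $\mathcal C$ is closed, convex, and contains $0$. Hence $\Psi$ is convex and nonnegative, with $\Psi(0)=0$. Its gradient is the projection onto $\mathcal C$, so $\Psi$ is $1$-smooth.

Write $y_+=\max\{y,0\}$. If $\nabla\Psi(a,y)=(g,-s)$, then
$$s\ge\varphi(\|g\|),\qquad \|a\|\le2\|g\|+(y-Y)_+ . \tag{10}$$
The first inequality is membership in $\mathcal C$. For the second, $a=g$ if $(a,y)\in\mathcal C$. Otherwise $Y+s=\sqrt{Y^2+\|g\|^2}\ge\|g\|$, and $(a-g,\,y+s)$ is a nonnegative multiple of the outer normal $(g/(Y+s),1)$. So $a=\big(2+\frac{y-Y}{Y+s}\big)g$ with a positive coefficient, which gives (10).

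Define $V$ by $V(0)=0$ and $V'(y)=\min\{\lambda,\,y_+/(2H)\}$. For a model $w=(a,y,z)\in\mathbb R^{M+2}$, give a datapoint with feature vector $x$ the loss
$$f(w;x)=b\,\Psi(a,y)+V(y)+\frac{z^2}{4H}-\langle x,\ 0.9a+yu\rangle ,$$
and let $w_0=(0,0,B)$. Then $F_\phi=f(\cdot\,;\nu(\phi))$.

These losses are convex, with smoothness constant at most $b+1/(2H)\le\beta$. Condition (1) holds because $0.81+\|u\|^2\le1$. The global loss $f(\cdot\,;0)$ is nonnegative and vanishes at $w^*=0$. The loss is therefore admissible.

**Step 2: One device in one round.** Let a device with centroid $\nu$ start from any $(a_0,y_0)$. With $(g_t,-s_t)=\nabla\Psi(a_t,y_t)$, its iterates satisfy
$$a_{t+1}=a_t+\eta(0.9\nu-bg_t),\qquad y_{t+1}=y_t+\eta\big(bs_t-V'(y_t)+\langle u,\nu\rangle\big).$$
Define
$$P(\nu)=\min\Big\{\frac{\gamma\|\nu\|^2}{\rho},\ \frac{\kappa\|\nu\|}{100}\Big\}+\langle u,\nu\rangle .$$
Since $\gamma/\rho=\kappa h/(800Y)$, the first entry attains the minimum exactly when $h\|\nu\|\le8Y$. We claim that
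$$y_\tau>Y/2\qquad\text{or}\qquad y_\tau\ge y_0+h\big(P(\nu)-\lambda\big). \tag{11}$$

Suppose $y_\tau\le Y/2$. A step lowers $y$ by at most $\eta(\lambda+\|u\|\|\nu\|)$. By (9), $y_t\le Y+h\|u\|\|\nu\|$ throughout the round. Then (10) gives
$$\|a_t\|\le2\|g_t\|+h\|u\|\|\nu\| .$$

Let $\bar g=\frac1\tau\sum_{t<\tau}\|g_t\|$, $n=\lfloor\tau/2\rfloor$, and $n'=\lceil\tau/2\rceil$. Since $bh\le1/2$, the recursion for $a$ gives
$$0.9\,\eta n'\|\nu\|\le\|a_t\|+\|a_{t+n'}\|+\bar g/2\qquad(0\le t<n).$$
The $2n$ indices appearing here are distinct and less than $\tau$. Sum over $t$, divide by $\tau$, and use $nn'\ge2\tau^2/9$ to obtain
$$0.2\,h\|\nu\|\le2.25\,\bar g+h\|u\|\|\nu\|.$$
Hence $\bar g\ge0.08\,h\|\nu\|$. By (10) and Jensen's inequality,
$$\frac b\tau\sum_{t<\tau}s_t\ge b\,\varphi(0.08\,h\|\nu\|)\ge\min\Big\{\frac{\kappa h\|\nu\|^2}{800Y},\ \frac{\kappa\|\nu\|}{100}\Big\}.$$
Summing the recursion for $y$ and using $V'\le\lambda$ proves (11).

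**Step 3: Aggregation.** We show that the $y$-coordinate of $w_k$ satisfies
$$y^{(k)}\ge kh\lambda\qquad(k\le K). \tag{12}$$

For part (a), let $\nu\in\mathcal M$.

- If $h\|\nu\|\le8Y$, then (3) gives $P(\nu)=\gamma\big(\|\nu\|^2/\rho+2\langle\zeta,\nu\rangle\big)\ge\gamma J=2\lambda$.
- If $h\|\nu\|>8Y$, then $h\nu_{\max}>B$, so $\kappa=1$ by Assumption 2. Also $\|\nu\|\ge4\sqrt J$, and (9) gives $P(\nu)\ge\|\nu\|/200\ge2\lambda$.

By (11), every device ends the round with $y_\tau\ge\min\{Y/2,\ y_0+h\lambda\}$, whichever mixture it holds. Every weighted average satisfies the same bound. Since $H\lambda\le Y/2$, induction gives (12).

For part (b), every centroid of the plan has $h\|\nu_i\|\le B\le2Y$. Therefore $hP(\nu_i)\le Y/200+Y/100\le Y/4$, and both alternatives in (11) imply
$$y_\tau\ge\min\{y_0,Y/4\}+h\big(P(\nu_i)-\lambda\big).$$
Moreover, $\sum_i\alpha_iP(\nu_i)=\gamma(J+\|\zeta\|^2)\ge2\lambda$. Averaging and induction give (12).

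**Step 4: The error.** Each step multiplies $z$ by $1-1/(2T)$, so $z\ge B/2$ throughout training. The function $V$ is nondecreasing and equals $y^2/(4H)$ on $[0,2H\lambda]$. By (12),
$$\mathrm{Err}\ge\frac{B^2}{16H}+\frac1K\sum_{k=1}^K\frac{(kh\lambda)^2}{4H}\ge\frac{B^2}{16H}+\frac{H\lambda^2}{12}.$$
If $H\sqrt J\ge B$, then $\lambda=\sqrt J/800$, and the last term is at least $c_0HJ$. Otherwise $B^2/H\ge HJ$, and the first term suffices. ∎

**Remark.** Part (a) survives, with a smaller constant, if mixtures may change at every iteration during the first half of training. This accommodates early transient offloading of the kind reported in [3].

To see this, let $4$ divide $K$ and assume $\lambda>0$. For $y<0$, choosing $c=(0,y)$ in the definition of $\Psi$ gives $b\Psi(a,y)\ge y^2/(4H)$. Thus $b\Psi+V\ge H\lambda^2/256$ whenever $|y|\ge H\lambda/8$. In the last $K/2$ rounds, $y^{(k)}\ge\min\{Y/2,\,y^{(k-1)}+h\lambda\}$, so at most $K/4$ of them end with $|y|<H\lambda/8$. Step 4 therefore holds with $1024$ in place of $12$.

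## Appendix C: Proof of Proposition 1

For every plan and every $c$, expanding the squares gives
$$\rho J=\sum_i\alpha_i\|\nu_i-c\|^2-\Big(1+\frac1\rho\Big)\|c\|^2+\frac1\rho\|c+\rho\zeta\|^2 .$$
So $\rho J$ is at least the expression maximized in (4). Equality holds exactly when $c=-\rho\zeta$ and every $\nu_i$ is a nearest point of $\mathcal M$ to $c$. The condition is therefore sufficient for optimality.

Conversely, over an optimal plan the left side of (3) averages to the right side. Each $\nu_i$ thus minimizes the left side over $\mathcal M$. That side equals $\|\nu+\rho\zeta^*\|^2/\rho-\rho\|\zeta^*\|^2$, so the condition is necessary, and (4) follows.

By Carathéodory's theorem, $\zeta^*$ is a convex combination of at most $M+1$ of the $\nu_i$. The resulting plan still satisfies the condition. ∎

## Appendix D: Proof of Theorem 3

Let $Q_s=\|\Sigma_s\|^2+\frac S\rho\sum_{l\le s}\|\nu^{(l)}\|^2$. The output has $J\le Q_S/S^2$, and
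$$Q_s-Q_{s-1}=2\langle\Sigma_{s-1},\nu^{(s)}\rangle+(1+S/\rho)\|\nu^{(s)}\|^2 .$$
Completing the square shows that the algorithm minimizes this increment over $\mathcal M$. Compare it with its average over an optimal plan, and write $m=\sum_i\alpha_i^*\|\nu_i^*\|^2$. Then
$$Q_s-Q_{s-1}\le2\sqrt{Q_{s-1}}\,\|\zeta^*\|+(1+S/\rho)m .$$
With $Q=\max_{s\le S}Q_s$, summing gives
$$Q\le2S\|\zeta^*\|\sqrt Q+S(1+S/\rho)m\le Q/2+2S^2\|\zeta^*\|^2+S(1+S/\rho)m .$$
Hence $J\le4\|\zeta^*\|^2+2(1+\rho/S)\,m/\rho\le(4+2\rho/S)J^*$. ∎

## Appendix E: Proof of Theorem 4

Both constructions have no links and one equally sized cluster per device.

(a) Take $N=2S$ centroids at the vertices of a regular simplex on the unit sphere. Then $J^*=1/\rho$. A plan with at most $S$ devices has
$$\|\zeta\|^2=\frac{N\sum_i\alpha_i^2-1}{N-1}\ge\frac1{2S},$$
so $J\ge1/\rho+1/(2S)$.

(b) We use Feige's theorem [18], in the following form implied by [19, Sec. 2]. Given an integer $S\ge2$ and subsets $A_i$ of a finite set $U$, each of size $|U|/S$, it is NP-hard to distinguish two cases:

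- some $S$ of the sets partition $U$;
- any $S$ of the sets cover at most $\frac45|U|$ elements.

Give device $i$ the centroid $\nu_i=\mathbf 1_{A_i}-\frac1S\mathbf 1\in\mathbb R^U$. Add one device that cannot train, with centroid $-\sum_i\nu_i$, so that the network's centroid is zero. Note that $\|\nu_i\|^2=\frac{|U|}S(1-\frac1S)$.

In the first case, equal weights on the partition give $\zeta=0$ and $J<|U|/(S\rho)$. In the second case, every plan with at most $S$ devices has at least $|U|/5$ coordinates of $\zeta$ equal to $-1/S$, so $J\ge|U|/(5S^2)$. An approximation within $\rho/(5S)$ would separate the cases.

In both constructions, every reachable centroid has norm $\nu_{\max}$. For $\kappa=1$ and $B=h\nu_{\max}$, every plan has $HJ\ge H\nu_{\max}^2/K\ge B^2/H$. Its worst-case error is then $\Theta(HJ)$ by Theorems 1 and 2(b). ∎

## Appendix F: Proof of Theorem 5

Constants in this proof depend only on $M$ and the density. Choose disjoint small balls $O_0,\dots,O_M$ inside the unit ball, around the vertices of a simplex centered at $0$. For some $r_0>0$, any choice of one point from each has a convex hull containing the ball of radius $r_0$ about $0$. Also, $\mathbb E\|\bar X\|^2=O(1/N)$, so $N^{1/M}\bar X\to0$ in probability.

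**(a), upper bound.** Let $r=AN^{-1/M}$ for a large constant $A$. Each scaled ball $rO_l$ contains a raw centroid, except with total probability at most $(M+1)e^{-cA^M}$. With probability tending to one, $\|\bar X\|\le rr_0$. These $M+1$ centroids then form a plan with $\zeta=0$ and $\rho J\le4r^2$.

**(a), lower bound.** By (2), $\rho J^*\ge\operatorname{dist}(0,\mathcal M)^2$. The expected number of devices with at least $k$ neighbors is at most $Nd^k$. Since $Nd^M\to0$, all degrees are below $M$ with probability tending to one.

For $k<M$ and $r\le1$, the hull of $k+1$ independent raw centroids comes within $r$ of the origin with probability $O(r^{M-k})$. Indeed, the simplex of weights has an $r$-net of size $O(r^{-k})$. Each fixed convex combination has bounded density, because one of its weights is at least $1/(k+1)$. It therefore lies within $O(r)$ of the origin with probability $O(r^M)$.

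Take $r=\varepsilon N^{-1/M}$ for a small constant $\varepsilon$, so that eventually $d\le r$. The probability that some neighborhood hull comes within $r$ of the origin is at most
$$o(1)+\sum_{k<M}Nd^k\,O(r^{M-k})=o(1)+O(\varepsilon^M).$$
Outside this event, $\operatorname{dist}(0,\mathcal M)\ge r-\|\bar X\|$, which exceeds $r/2$ with probability tending to one.

**(b)** Fix a small constant $r$. With probability tending to one, each $rO_l$ contains at least $cN$ raw centroids, and $\|\bar X\|\le rr_0$. Condition on such centroids.

A device in $rO_0$ has a neighbor in each of $rO_1,\dots,rO_M$ with probability at least $(1-e^{-cd})^M$. These events are independent across devices in $rO_0$, because they involve disjoint sets of links. Since $N(1-e^{-cd})^M\to\infty$, at least one occurs with probability tending to one. That device has $0\in\mathcal M_i$, so $J^*=0$. ∎
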